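\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\cA{\mathcal{A}}
\newcommand\cH{\mathcal{H}}
\newcommand\cN{\mathcal{N}}
\newcommand\cR{\mathcal{R}}
\newcommand\cS{\mathcal{S}}
\newcommand\fM{\mathfrak{M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
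\newtheorem{remark}[theorem]{Remark}

\title{Triangular Gaussian matrices with an almost constant variance profile: large deviations, multi-matrix models and undecidability.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The singular values of a triangular matrix with i.i.d.\ complex Gaussian entries have an explicit large deviations rate function. We let the variances be constant on finitely many blocks, with values in $[1-\varepsilon,1]$. We prove that, as the blocks and the potential vary, the free energies of these ensembles approximate the free energy of every unitary multi-matrix model with real coefficients. Consequently, all these matrices satisfy a large deviations principle at speed $n^2$ if and only if the joint law of any number of Haar unitary matrices does. We do not decide whether this principle holds. We prove unconditionally that no algorithm approximates the asymptotic free energy of these ensembles. Allowing general variances and zero blocks, we also show that the Cameron--Martin energy of a free translation can be strictly smaller than its large deviations cost.
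\end{abstract}

\section{Introduction and results}

The purpose of this article is to understand what becomes of the large deviations of triangular Gaussian matrices when the variances of the entries are not exactly equal. In the i.i.d.\ case, Dykema and Haagerup \cite{DH} found the limit law of the squared singular values, and Cheliotis \cite{Che} showed that they form a biorthogonal ensemble. Extending the work of Eichelsbacher, Sommerauer and Stolz \cite{ESS}, Butez \cite{But} deduced a large deviations principle whose rate function is, up to an additive constant,
\begin{equation}\label{butez}
-\frac12\iint\Big(\log|x-y|+\log|\log x-\log y|\Big)d\mu(x)d\mu(y)+\int x\,d\mu(x).
\end{equation}
The Dykema--Haagerup distribution is thus the solution of a strictly convex variational problem.

For a general variance profile, no formula for the joint law of the spectrum is available. Guionnet \cite{Gui} obtained a large deviations upper bound for the spectral measure by stochastic calculus. To our knowledge, no matching lower bound has been found for general profiles. The largest eigenvalue, which deviates at speed $n$, is better understood \cite{Hus,DGH}.

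A similar difficulty is well known for several matrices. Biane, Capitaine and Guionnet \cite{BCG} proved upper and lower bounds for their joint law, and some particular models can be treated with spherical integrals \cite{GZ,BGH}. A full large deviations principle amounts to replacing the upper limit by a limit in the definition of Voiculescu's free entropy \cite{Voi}; see \cite{GHR,Jek} for recent work on this entropy. One could hope that the spectrum of a single matrix with independent entries is a much simpler object. We show that it is not, even for profiles arbitrarily close to the i.i.d.\ case.

\begin{definition}[Triangular ensembles]
A profile is a family $s=(s_{ab})_{1\le b\le a\le q}$ of positive numbers. It is $\varepsilon$-flat if all of them belong to $[1-\varepsilon,1]$. Let $T_n$ be the lower triangular matrix of size $qn$, cut into blocks of size $n$, whose entries on and below the diagonal are independent centered complex Gaussians, with variance $s_{ab}/n$ in the block $(a,b)$. Let $\mu_n$ be the empirical measure of the eigenvalues of $T_n^*T_n$.

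A potential is a Lipschitz function $V:\RR^+\to\RR$ which is constant near infinity. Its free energy is
\[F_n(s,V)=\frac1{n^2}\log\EE\exp\big(-n\Tr V(T_n^*T_n)\big).\]
\end{definition}

The case $q=1$, $s_{11}=1$ is the model behind \eqref{butez}. If $(\mu_n)$ satisfies a large deviations principle with speed $n^2$ and good rate function $I_s$ for the weak topology, then Varadhan's lemma gives
\begin{equation}\label{varadhan}
\lim_{n\to\infty}F_n(s,V)=-\inf_\mu\Big(I_s(\mu)+q\int V\,d\mu\Big).
\end{equation}

\begin{definition}[Multi-matrix models]
Let $U=(U_1,\dots,U_d)$ be independent Haar unitary matrices of size $n$. For a real linear combination $P$ of words of the free group on $d$ letters, we set
\[G_n(P)=\frac1{n^2}\log\EE\exp\big(-n\re\Tr P(U)\big).\]
The joint law of $U$ is the random function $\tau_n:w\mapsto\frac1n\Tr w(U)$. It belongs to the space of tracial states of the free group, which is compact for pointwise convergence.
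\end{definition}

\begin{theorem}[Approximation of multi-matrix models]\label{main}
For every $d$, every $P$ as above and every $\varepsilon\in(0,1)$, there exist an $\varepsilon$-flat profile $s$ and a potential $V$ such that
\[\limsup_{n\to\infty}|F_n(s,V)-G_n(P)|\le\varepsilon.\]
\end{theorem}

There is no convexity or smallness assumption on $P$. We deduce that the two large deviations problems described above are the same problem.

\begin{corollary}[Equivalence of the large deviations principles]\label{equiv}
Fix $\varepsilon\in(0,1)$. The following statements are equivalent, all the principles having speed $n^2$ and a good rate function.
\begin{enumerate}
\item[(i)] For every $\varepsilon$-flat profile, $(\mu_n)$ satisfies a large deviations principle.
\item[(ii)] For every profile, $(\mu_n)$ satisfies a large deviations principle.
\item[(iii)] For every $d$ and every $P$, the sequence $G_n(P)$ converges.
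\item[(iv)] For every $d$, $(\tau_n)$ satisfies a large deviations principle.
\end{enumerate}
\end{corollary}

We do not decide whether these statements are true, and the corollary can be used in both directions. For instance, any $P$ for which $G_n(P)$ diverges yields an almost constant profile with no large deviations principle. The next result is unconditional. In view of \eqref{varadhan}, it rules out any extension of \eqref{butez} to all almost constant profiles from which the minimal value could be computed.

\begin{theorem}[The free energy is not computable]\label{undec}
There is an algorithm which takes a Turing machine and a rational $\varepsilon\in(0,1)$, and returns a rational $\varepsilon$-flat profile $s$ and a piecewise affine potential $V$ with finitely many rational vertices, such that
\[\liminf_{n\to\infty}F_n(s,V)\ge1\ \text{ if the machine halts},\qquad\limsup_{n\to\infty}F_n(s,V)\le-1\ \text{ otherwise}.\]
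\end{theorem}

For our last result we allow general variances and zero blocks. A Ginibre matrix of variance $v$ is an $n\times n$ matrix with i.i.d.\ centered complex Gaussian entries of variance $v/n$. A \emph{block model} is a $p\times p$ array $M$ of independent Ginibre matrices with variances $\sigma_{ab}\ge0$. It can be seen as the lower left corner of a triangular matrix.

\begin{theorem}[Failure of the free Cameron--Martin bound]\label{shift}
There exist a block model, a tracial von Neumann algebra $(\fM,\tau)$ and a matrix $\mathbf x\in M_p(\fM)$, with $\mathbf x_{ab}=0$ when $\sigma_{ab}=0$, having the following property. Let $\mathbf c$ be a matrix of $*$-free circular elements with variances $\sigma_{ab}$, free from $\fM$, and let $\nu$ be the law of $(\mathbf x+\mathbf c)^*(\mathbf x+\mathbf c)$. Then $\nu$ has a neighborhood $O$ for which the empirical measure $\mu_n$ of $M^*M$ satisfies
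\[\limsup_{n\to\infty}\frac1{n^2}\log\PP(\mu_n\in O)\le-1-\sum_{\sigma_{ab}>0}\frac{\tau(\mathbf x_{ab}^*\mathbf x_{ab})}{\sigma_{ab}}.\]
\end{theorem}

The sum is the energy of the constant drift $\mathbf x$. Hence an upper bound which charges a free Brownian motion with drift at most the energy of this drift, as in the stochastic calculus approach of \cite{Gui,BCG}, cannot have a matching lower bound for all profiles. For several matrices, the analogous gap is that between the two free entropies. It follows from the failure of Connes' embedding problem, see \cite{JP}, and an example with finite entropies is given in \cite{OAI}. Theorem \ref{shift} exhibits such a gap in the spectrum of one matrix with independent entries.

\begin{remark}[Scope of the results]
In Theorems \ref{main} and \ref{undec}, the number of blocks and the potential are large and depend on the data. We make no claim about a given profile with few blocks, or about deviations near the typical measure.
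\end{remark}

The main difficulty is that we may neither repeat a block, nor add a deterministic matrix, nor observe a block separately. The key is that the determinant of a triangular matrix is both a function of its singular values and a function of its diagonal. A potential $-\kappa\log x$, which corresponds to a parameter $b$ of order $n$ in \cite{Che,But}, therefore freezes the diagonal blocks without affecting the others. The spectrum then reveals a Gram matrix, and independent Gaussian blocks erase the entries of this matrix that we do not want to see.

Several ideas are borrowed. Lemma \ref{trunc} is a quantitative form of a change of variables of Belinschi and Bercovici \cite{BB}. Encoding products by configurations of subspaces goes back to von Staudt, and encoding quantum strategies by orthogonality relations is in the spirit of \cite{MR}. The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP}, which is used only in Section \ref{secundec}.

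We prove Theorem \ref{main} first, then Corollary \ref{equiv}, and finally Theorems \ref{undec} and \ref{shift}.

\section{Proof of the approximation theorem.}

The proof has four steps:\newline
Step 1: Reduction to block models;\newline
Step 2: From triangular matrices to Gram matrices;\newline
Step 3: From Gram matrices to random projections;\newline
Step 4: From random projections to words in unitary matrices.

For matrices of any size we write $\tr=\frac1n\Tr$, where $n$ is the size of the blocks. We set $\|X\|_r=(\tr|X|^r)^{1/r}$ and $\rho(X)=\tr\min(|X|,1)$, and $\|X\|$ is the operator norm. The letters $C,c$ denote positive constants which never depend on $n$. For a random variable $\Phi$ we write
\[\Lambda_n(\Phi)=\frac1{n^2}\log\EE e^{-n^2\Phi},\]
and for a block model we set $F_n^\square(\sigma,V)=\Lambda_n(\tr V(M^*M))$.

For Hermitian $X,Y$ and a Lipschitz function $f$ with total variation $\mathrm{Var}(f)$, we recall that
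\begin{equation}\label{lip}
|\tr f(X)-\tr f(Y)|\le\min\Big(\mathrm{Lip}(f)\|X-Y\|_1,\ \mathrm{Var}(f)\frac{\rank(X-Y)}n\Big).
\end{equation}
The first bound follows by differentiating along the segment from $X$ to $Y$, and is valid in any tracial von Neumann algebra. The second one follows from interlacing. Both apply to singular values, through the matrix $\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$. Splitting the singular values of $X-Y$ at $1$, we get for any square matrices and any potential
\begin{equation}\label{reg}
|\tr V(X^*X)-\tr V(Y^*Y)|\le C_V\,\rho(X-Y)\le C_V\|X-Y\|_1 .
\end{equation}

\subsection{First step: reduction to block models.}

A GUE matrix has density proportional to $e^{-n^2\tr H^2/2}$. A Ginibre matrix of variance $v$ equals $\sqrt{v/2}\,(H+iH')$ for two independent GUE matrices, which we call its components. For $R\ge1$ we set
\[f_R(x)=\begin{cases}x&\text{if }|x|\le R,\\ \mathrm{sign}(x)(2R-R^2/|x|)&\text{otherwise,}\end{cases}\qquad u_R(x)=\min\Big(\frac{x^2}2,\,3R^2+\log(1+x^2)\Big).\]

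\begin{lemma}[Truncation]\label{trunc}
On Hermitian matrices of size $n$, the image of the measure
\[\exp\Big(-n^2\tr u_R(H)+\frac R4n^2\rho\big(H-f_R(H)\big)\Big)dH\]
under $H\mapsto f_R(H)$ is at most $e^{4n^2/R^2}\,1_{\|H\|\le2R}\,e^{-n^2\tr H^2/2}dH$.
\end{lemma}

\begin{proof}
The function $f=f_R$ is an increasing $C^1$ bijection onto $(-2R,2R)$. Let $t(x)=\max(1,|x|/R)$. We have
\[\frac{f(x)-f(y)}{x-y}\ge\frac1{t(x)t(y)}.\]
This is an equality if $x,y\in[-R,R]$ or if $x,y\ge R$. If $|y|\le R\le x$, it follows from $f(x)-f(y)=\frac Rx(x-R)+R-y$. If $y\le-R$ and $x\ge R$, use $f(x)-f(y)\ge2R$ and $x-y\le2|xy|/R$. The other cases are symmetric.

By Weyl's integration formula, the Jacobian of $H\mapsto f(H)$ is thus at least $\prod_it(x_i)^{-2n}$, where the $x_i$ are the eigenvalues of $H$. It remains to check that, with $t=t(x)$,
\[2\log t+\frac R4\min(1,|x-f(x)|)+\frac{f(x)^2}2-u_R(x)\le\frac4{R^2}.\]
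We have $|x-f(x)|=R(t-1)^2/t$ and $x^2-f(x)^2\ge R^2(t-1)^2$. If $u_R(x)=x^2/2$, the left side is at most $2(t-1)-R^2(t-1)^2/4\le4/R^2$. Otherwise it is negative, because $t^2\le1+x^2$ and $R/4+2R^2<3R^2$.
\end{proof}

Suppose that a function $\Phi$ of $k$ independent GUE matrices satisfies
\begin{equation}\label{regular}
|\Phi(H)-\Phi(H')|\le C_0\sum_j\rho(H_j-H_j').
\end{equation}
Since $u_R(x)\le x^2/2$, the lemma gives for $R\ge\max(1,4C_0)$
\begin{equation}\label{cutoff}
\EE e^{-n^2\Phi}\le e^{4kn^2/R^2}\,\EE\big[e^{-n^2\Phi}1_{\max_j\|H_j\|\le2R}\big].
\end{equation}

\begin{lemma}[Flattening the profile]\label{flat}
For every block model, every potential $V$ and every $\varepsilon\in(0,1)$, there exist an $\varepsilon$-flat profile $s$ and a potential $\tilde V$ such that $\limsup_n|F_n(s,\tilde V)-F_n^\square(\sigma,V)|\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $q=2p$, and let $Z$ be a triangular matrix of size $qn$ with constant profile $1$, independent of $M$. The matrix
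\[T=\begin{pmatrix}0&0\\M&0\end{pmatrix}+\sqrt\eta\,Z\]
is triangular with a profile $s'\ge\eta$. For $V_1=V-V(0)/2$, inequality \eqref{reg} gives
\[|\tr V_1(T^*T)-\tr V(M^*M)|\le C_V\sqrt\eta\,(q+\|Z\|_2^2).\]
As $\EE e^{\theta n^2\|Z\|_2^2}=(1-\theta)^{-qn(qn+1)/2}$ for $\theta<1$, we get $F_n(s',V_1)\le F_n^\square(\sigma,V)+\varepsilon$ when $\eta$ is small.

The matrix $Z$ is a conditional expectation of a full Gaussian matrix. Hence $\EE\|Z\|\le2\sqrt q+o(1)$, and $\PP(\|Z\|\le5\sqrt q)\ge1/2$ for large $n$. We restrict to this event and apply \eqref{cutoff} to the components of $M$. For $\eta$ small, this gives $R'$ such that
\[\frac1{n^2}\log\EE\big[e^{-n^2\tr V_1(T^*T)}1_{\|T\|^2\le R'}\big]\ge F_n^\square(\sigma,V)-\varepsilon-o(1).\]
So, for every $\omega>0$, the free energy of $V_1(x)+\omega(x-R')_+$ for the profile $s'$ is within $\varepsilon+o(1)$ of $F_n^\square(\sigma,V)$.

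This function equals $V_2(x)+\omega x$, where $V_2(x)=V_1(x)-\omega\min(x,R')$ is a potential. We absorb $\omega x$ into the Gaussian density. The profile becomes $s''_{ab}=(1/s'_{ab}+\omega)^{-1}$, and the free energy equals
\[F_n(s'',V_2)+\sum_{a>b}\log\frac{s''_{ab}}{s'_{ab}}+\frac12\sum_a\log\frac{s''_{aa}}{s'_{aa}}+o(1).\]
For $\omega=1/(\eta\varepsilon)$ the profile $s=\omega s''$ is $\varepsilon$-flat, and $F_n(s'',V_2)=F_n(s,V_2(\cdot/\omega))$. We obtain $\tilde V$ by adding a constant to $V_2(\cdot/\omega)$.
\end{proof}

Let $\cS$ be the set of real sequences $(a_n)$ such that, for every $\varepsilon>0$, some block model and some potential satisfy $\limsup_n|a_n-F^\square_n(\sigma,V)|\le\varepsilon$. This set is closed for the seminorm $\limsup_n|a_n|$. It is also stable under addition of a convergent sequence, since a constant can be added to $V$. By Lemma \ref{flat}, it suffices to prove that $(G_n(P))\in\cS$.

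\subsection{Second step: from triangular matrices to Gram matrices.}

Potentials are bounded, so we need a regularized form of the factorization of the determinant.

\begin{lemma}\label{det}
For every $p$ and all $\delta',\eta>0$, there exists $\delta>0$ such that, for every $n$ and every block lower triangular matrix $M$ with $p\times p$ blocks,
\[\tr\log(M^*M+\delta)\le\sum_a\tr\log(M_{aa}^*M_{aa}+\delta')+\eta\sum_{a>b}\|M_{ab}\|_2^2.\]
\end{lemma}

\begin{proof}
We use induction on $p$, taking $\delta=\delta'$ for $p=1$. Write $M=\left(\begin{smallmatrix}X&0\\Y&Z\end{smallmatrix}\right)$ with $X=M_{11}$. Let $\delta_1$ be suitable for $p-1$, and let $\delta=\min(\delta',\delta_1,\eta\delta'\delta_1)$. We bound $M^*M+\delta$ by $M^*M+\diag(\delta',\delta)$ and take a Schur complement. Since $\det(A+B)\le\det A\,\det(1+B/t)$ when $A\ge t>0$ and $B\ge0$, we get
\begin{align*}
\det(M^*M+\delta)&\le\det(Z^*Z+\delta)\det\big(X^*X+\delta'+\delta Y^*(ZZ^*+\delta)^{-1}Y\big)\\
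&\le\det(X^*X+\delta')\det\Big(ZZ^*+\delta+\frac\delta{\delta'}YY^*\Big)\\
&\le\det(X^*X+\delta')\det(Z^*Z+\delta_1)\,e^{\eta\Tr YY^*}.\qedhere
\end{align*}
\end{proof}

A \emph{Gram model} consists of a strictly block lower triangular matrix $D$ with $m\times m$ blocks, and of a matrix $B$ with $r\times m$ blocks. All the blocks are independent Ginibre matrices with given variances, and those of variance zero vanish. The density of $(D,B)$ is proportional to $e^{-n^2\cR}$, where $\cR$ is the sum of $\|X\|_2^2/v$ over the blocks $X$ of variance $v>0$. We set
\[\Gamma=\Gamma(D,B)=D+D^*+B^*B-1.\]
Let $p=m+r$, and let $A_1,\dots,A_p$ be further independent Ginibre matrices of variance $1/\kappa$. For $L\ge1$, we consider the block lower triangular model
\begin{equation}\label{model}
M=\begin{pmatrix}L\diag(A_1,\dots,A_m)+L^{-1}D&0\\B&L^{-2}\diag(A_{m+1},\dots,A_p)\end{pmatrix}.
\end{equation}
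Its Gaussian energy and its action are
\[\cN(M)=\kappa\sum_a\|A_a\|_2^2+\cR,\qquad\cA(M)=\cN(M)+\tr V(M^*M).\]
Write $A_a=W_a|A_a|$ with $W_a$ unitary, and $W=\diag(W_1,\dots,W_m)$. Finally, set
\[\psi(y)=y-1-\log y,\qquad\Psi_t=\sum_{a=1}^p\tr\psi(A_a^*A_a+t)\ge0.\]
The following deterministic inequality is the basis of all our results.

\begin{proposition}\label{key}
Fix a Gram model, $\varepsilon\in(0,1)$, and a Lipschitz function $\varphi$ on $\RR$ which takes a single value outside a bounded interval. There exist $L$ and $K$ with the following property. For every $\kappa\ge K$ there exist $\delta'>0$ and a potential $V$ such that, for all $n$ and all values of the blocks,
\[(\kappa-K)\Psi_{\delta'}-\varepsilon(1+\cR)\le\cA(M)-\cR-\tr\varphi\big(\Gamma(W^*D,B)\big)\le(\kappa+K)\Psi_0+\varepsilon(1+\cR).\]
\end{proposition}

\begin{proof}
Since constants can be added to $V$, we may assume that $\varphi$ vanishes outside $[-R,R]$. Let $L^2\ge R$ and $\varphi_L(x)=\varphi(x-L^2-1)$. Then $\varphi_L(0)=0$, and $t\mapsto\varphi_L(t^2)$ is $CL$-Lipschitz. The matrix $M_0=\left(\begin{smallmatrix}LW+L^{-1}D&0\\B&0\end{smallmatrix}\right)$ satisfies
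\begin{gather*}
M_0^*M_0=\big(L^2+1+\Gamma(W^*D,B)+L^{-2}D^*D\big)\oplus0,\\
\|M-M_0\|_1\le L\sum_a\big\||A_a|-1\big\|_1+rL^{-2}.
\end{gather*}
By \eqref{lip}, with $C$ independent of $L$ and $\kappa$,
\[\big|\tr\varphi_L(M^*M)-\tr\varphi(\Gamma(W^*D,B))\big|\le CL^2\sum_a\big\||A_a|-1\big\|_1+\frac CL(1+\cR).\]
We fix $L$ with $C/L\le\varepsilon/4$. From $(\sqrt y-1)^2\le\psi(y)$ we get $|\sqrt y-1|\le\sqrt t+\theta+\psi(y+t)/\theta$ for all $t\ge0$ and $\theta>0$. Hence there exist $K\ge1$ and $t_0>0$ such that, for all $t\in[0,t_0]$,
\begin{equation}\label{key1}
\big|\tr\varphi_L(M^*M)-\tr\varphi(\Gamma(W^*D,B))\big|\le(K-1)\Psi_t+\frac\varepsilon2(1+\cR).
\end{equation}

Now let $\kappa\ge K$. For $\delta$ and $R'$ to be chosen, we set
\[\ell(x)=\log(\min(x,R')+\delta),\qquad\alpha=(2m-4r)\log L,\qquad V=\varphi_L-\kappa\ell+\kappa\Big(\frac\alpha p-1\Big).\]
Then $\cA(M)-\cR-\tr\varphi_L(M^*M)=\kappa\Theta$, where
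\[\Theta=\sum_a(\|A_a\|_2^2-1)+\alpha-\tr\ell(M^*M).\]
Take $\delta'=\min(t_0,\varepsilon/(2\kappa p))$. Lemma \ref{det}, applied with $\delta'L^{-4}$ in place of $\delta'$, gives $\delta$ such that
\[\tr\ell(M^*M)\le\alpha+\sum_a\tr\log(A_a^*A_a+\delta')+\frac\varepsilon{2\kappa}\cR\]
for every $R'$. Thus $\kappa\Theta\ge\kappa\Psi_{\delta'}-\frac\varepsilon2(1+\cR)$. With \eqref{key1} for $t=\delta'$, this is the lower bound.

For the upper bound, we use $\ell(x)\ge\log x-x/R'$ and the identity
\begin{equation}\label{detid}
\tr\log(M^*M)=\alpha+\sum_a\tr\log(A_a^*A_a).
\end{equation}
They give $\Theta\le\Psi_0+\|M\|_2^2/R'$. As $y\le2+2\psi(y)$, we have $\|M\|_2^2\le CL^2(1+\cR+\Psi_0)$. For $R'$ large we obtain $\kappa\Theta\le(\kappa+1)\Psi_0+\frac\varepsilon2(1+\cR)$, and we conclude with \eqref{key1} for $t=0$.
\end{proof}

\begin{lemma}\label{gram}
For every Gram model and every $\varphi$ as above, $\big(\Lambda_n(\tr\varphi(\Gamma))\big)\in\cS$.
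\end{lemma}

\begin{proof}
We normalize the Lebesgue measure by $\int e^{-n^2\|A\|_2^2}dA=1$, and we set
\[y_n(\kappa)=\frac1{n^2}\log\int e^{-\kappa n^2\tr\psi(A^*A)}dA.\]
Under $dA$, the eigenvalues of $A^*A$ have a weight proportional to $\prod_{i<j}(x_i-x_j)^2$ on $(\RR^+)^n$. By translation, replacing $A^*A$ with $A^*A+\delta'$ can only decrease the integral.

For a Ginibre matrix of variance $1$, the variable $n^n|\det A|^2$ is distributed as a product of independent gamma variables with parameters $1,\dots,n$. Scaling and Stirling's formula show that $y_n(\kappa)$ converges to
\[y(\kappa)=\kappa-(1+\kappa)\log\kappa+\int_0^1\!\!\int_0^\kappa\log(t+u)\,du\,dt.\]
The derivative $y'(\kappa)=-1/\kappa+\int_0^1\log(1+t/\kappa)dt$ tends to $0$ at infinity.

For fixed $A_1,\dots,A_p$, the map $D\mapsto W^*D$ preserves $\cR$ and the law of $(D,B)$. Integrating Proposition \ref{key}, we get for $\kappa>K$
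\begin{align*}
F_n^\square(\sigma,V)-p\log\kappa&\ge p\,y_n(\kappa+K)+\Lambda_n\big(\tr\varphi(\Gamma)+\varepsilon\cR\big)-\varepsilon,\\
F_n^\square(\sigma,V)-p\log\kappa&\le p\,y_n(\kappa-K)+\Lambda_n\big(\tr\varphi(\Gamma)-\varepsilon\cR\big)+\varepsilon.
\end{align*}
The functions $t\mapsto\Lambda_n(\tr\varphi(\Gamma)+t\cR)$ are convex and uniformly bounded on $[-\frac12,\frac12]$, hence uniformly Lipschitz on $[-\frac14,\frac14]$. We conclude by choosing $\varepsilon$ small, and then $\kappa$ so large that $|y(\kappa-K)-y(\kappa+K)|\le\varepsilon$.
\end{proof}

\subsection{Third step: from Gram matrices to random projections.}

In order to integrate $D$ exactly, we need a quadratic function $\varphi$. We denote by $B_1,\dots,B_m$ the block columns of $B$.

\begin{lemma}\label{quad}
For every Gram model and every $\beta>0$, $\big(\Lambda_n(\beta\|\Gamma\|_2^2)\big)\in\cS$.
\end{lemma}

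\begin{proof}
Let $\Phi_R=\tr\min(\Gamma^2,R^2)$. By Jensen's inequality, there is a constant $K_0$ such that
\[\Lambda_n(\beta\Phi_R)\ge\Lambda_n(\beta\|\Gamma\|_2^2)\ge-K_0.\]
By Lemma \ref{gram}, it suffices to reverse the first inequality up to a small error when $R$ is large. We can choose $K_1$, independent of $R$, such that the complement of the event $\{\cR\le K_1,\ \Phi_R\le K_1\}$ contributes at most $2e^{-(K_0+1)n^2}$ to $\EE e^{-\beta n^2\Phi_R}$. We work on this event. The constants below do not depend on $R$, $k$ or $k_0$.

Let $N_X(t)$ be the number of singular values of $X$ larger than $t$, divided by $n$. The diagonal blocks of $\Gamma$ are the $B_i^*B_i-1$, so $N_{B_i}(t)\le N_\Gamma(t^2-1)$ for $t\ge1$. Consequently, a component $H$ of a block of $B$ satisfies $N_H(2^k)\le2N_\Gamma(c4^k)$ for large $k$. Take $k_0$ large and $R\ge C16^{k_0}$. Summing a geometric series for each singular value, we get
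\[\sum_{k=k_0}^{2k_0}16^kN_H(2^k)\le C\Phi_R\le C.\]
In the same way, $\sum_{k\ge0}16^kN_H(4^k)\le C\cR\le C$ if $H$ is a component of a block of $D$.

Let $\Gamma_k$ be obtained from $\Gamma$ by applying $f_{2^k}$ to the components of $B$ and $f_{4^k}$ to those of $D$. For $k_0\le k\le2k_0$ we have $\|\Gamma_k\|\le R_k:=C4^k\le R$. The two sums above show that, for at least one such $k$,
\[\rank(\Gamma-\Gamma_k)\le\frac{Cn}{k_0\,16^k}.\]
For this $k$, the rank inequality \eqref{lip} for the function $\min(x^2,R_k^2)$ gives $\|\Gamma_k\|_2^2\le\Phi_R+C/k_0$. By Lemma \ref{trunc}, for each fixed $k$ the law of $\Gamma_k$ is at most $\exp(C4^{-k_0}n^2)$ times the law of $\Gamma$. Summing over $k$, we obtain
\[\Lambda_n(\beta\Phi_R)\le\Lambda_n(\beta\|\Gamma\|_2^2)+C/k_0+o(1).\qedhere\]
\end{proof}

We have $\|\Gamma\|_2^2=\sum_i\|B_i^*B_i-1\|_2^2+2\sum_{i>j}\|D_{ij}+B_i^*B_j\|_2^2$. If $D_{ij}$ has variance $v_{ij}$, then for any fixed $X$
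\[\EE e^{-2\beta n^2\|D_{ij}+X\|_2^2}=(1+2\beta v_{ij})^{-n^2}e^{-c_{ij}n^2\|X\|_2^2},\qquad\frac1{c_{ij}}=v_{ij}+\frac1{2\beta}.\]
So each coupling can be tuned separately: for all $c_{ij}\in(0,2\beta)$,
\begin{equation}\label{quartic}
\Big(\Lambda_n\Big(\sum_{i>j}c_{ij}\|B_i^*B_j\|_2^2+\beta\sum_i\|B_i^*B_i-1\|_2^2\Big)\Big)\in\cS.
\end{equation}

From now on we impose constraints by strong penalties. The next lemma says that a constraint whose cost does not depend on the remaining variables only adds a constant to the free energy.

\begin{lemma}[Constraints]\label{constraint}
For each $n$, let $X$ be a random variable, let $\Phi_0$ be a bounded function of $X$, and let $h\ge0$ and $\Phi$ be real random variables. Assume that:
\begin{enumerate}
\item[(a)] $|\Phi-\Phi_0|\le C(h+\sqrt h)$;
\item[(b)] for each $\beta\ge0$, $n^{-2}\log\EE[e^{-\beta n^2h}\mid X]$ is deterministic and converges to a limit $z(\beta)$;
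\item[(c)] $z(\beta)=o(\beta)$ as $\beta\to\infty$.
\end{enumerate}
If $(\Lambda_n(\Phi+\beta h))\in\cS$ for all large $\beta$, then $(\Lambda_n(\Phi_0))\in\cS$.
\end{lemma}

\begin{proof}
For each $\eta>0$ there is $K$ with $|\Phi-\Phi_0|\le\eta+Kh$. Hence, for $\beta\ge K$,
\[z(\beta+K)-\eta-o(1)\le\Lambda_n(\Phi+\beta h)-\Lambda_n(\Phi_0)\le z(\beta-K)+\eta+o(1).\]
The function $z$ is convex, non-increasing and $o(\beta)$. Its slope therefore tends to $0$, and so does $z(\beta-K)-z(\beta+K)$.
\end{proof}

We use this lemma four times. In each case, $h$ is a function of a few Ginibre or Haar unitary matrices. It vanishes at some point of bounded norm, and is at most $Ct$ within operator norm distance $t\le1$ of this point. Such a ball has probability at least $e^{-C_tn^2}$ by a volume comparison, which proves (c). For the convergence in (b) we use two classical results.
\begin{enumerate}
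\item[(K1)] Consider the weight $\prod_{i<j}|x_i-x_j|^2e^{-n\sum_iv(x_i)}$, either with $v=0$ on $[0,1]$ or on the unit circle, or on $\RR^+$ with $v(x)=x+\beta(x-1)^2-k\log x$ and $\beta,k\ge0$. Its total mass $Z_n$ is such that $n^{-2}\log Z_n$ converges, and the empirical measure satisfies a large deviations principle at speed $n^2$ \cite{HP,HP2}.
\item[(K2)] Let $A_N,B_N$ be uniformly bounded Hermitian matrices of size $N$ with convergent spectral measures. Then $N^{-2}\log\int e^{N\Tr(A_NUB_NU^*)}dU$ converges to a continuous function of the two limit measures; see \cite{GZ}, and \cite[Section 2]{BGH} for arbitrary limits. By compactness, the convergence is uniform in the spectral measures.
\end{enumerate}

We now take $r=3$ and write $\CC^{3n}=\cH_1\oplus\cH_2\oplus\cH_3$. By a \emph{uniform projection} we mean a uniformly distributed projection of rank $n$ in $\bigoplus_{a\in J}\cH_a$, for some non-empty $J\subset\{1,2,3\}$. For $J=\{a\}$, it is the deterministic projection $\Pi_a$ onto $\cH_a$.

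\begin{lemma}\label{proj}
If $Q_1,\dots,Q_m$ are independent uniform projections and $c_{ij}\ge0$, then $\big(\Lambda_n(\sum_{i>j}c_{ij}\tr Q_iQ_j)\big)\in\cS$.
\end{lemma}

\begin{proof}
By continuity we may assume $c_{ij}>0$. Let $B_i$ have blocks of variance $1$ in the rows $J_i$ associated with $Q_i$, and zero blocks elsewhere. We realize $Q_i$ as the projection onto the range of $B_i$. It is independent of $B_i^*B_i$.

We apply Lemma \ref{constraint} to \eqref{quartic}, with $X=(Q_i)_i$ and $h=\sum_i\|B_i^*B_i-1\|_2^2$. Condition (a) follows from
\[\|B_i^*B_j\|_2^2=\tr(B_iB_i^*B_jB_j^*),\qquad\|B_iB_i^*-Q_i\|_2=\|B_i^*B_i-1\|_2.\]
Condition (b) follows from (K1) on $\RR^+$.
\end{proof}

\subsection{Last step: from random projections to words.}

An \emph{edge} $e$ from $a$ to $b\neq a$ carries a unitary map $U_e:\cH_a\to\cH_b$. We associate with it the projection onto $\{x\oplus(-U_ex)\}$, that is
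\[Q_e=\frac12\begin{pmatrix}1&-U_e^*\\-U_e&1\end{pmatrix}\quad\text{on }\cH_a\oplus\cH_b.\]
The reversed edge carries $U_e^*$ and has the same projection. A \emph{network} consists of finitely many uniform projections and of a finite list of edges, which may be used in both directions. Each edge is of one of the following kinds:
\begin{itemize}
\item a free edge, for which $U_e$ is Haar distributed;
\item the opposite $U_e=-U_f$ of an earlier edge with the same endpoints;
\item the product $U_e=U_gU_f$ of earlier edges $f:a\to c$ and $g:c\to b$, with $\{a,b,c\}=\{1,2,3\}$.
\end{itemize}
The free edges and the uniform projections are independent. An \emph{action} is a sum $\sum_{i>j}c_{ij}\tr Q_iQ_j$ over pairs of projections of the network, with $c_{ij}\ge0$, plus a constant.

\begin{proposition}\label{network}
For every action $\Phi_0$ of a network, $(\Lambda_n(\Phi_0))\in\cS$.
\end{proposition}

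\begin{proof}
\emph{Free edges.} Assume first that all the edges are free. We use induction on their number, starting from Lemma \ref{proj}. Let $e$ go from $a$ to $b$, and let $Q,Q'$ be two new uniform projections in $\cH_a\oplus\cH_b$. On this space we set
\[S_0=2\Pi_a-1,\quad S=2Q-1,\quad S'=2Q'-1,\qquad h=\|S_0+S+\sqrt2S'\|_2^2.\]
Expanding the square shows that $h$ is an action in $\Pi_a,Q,Q'$.

We define $U_e$ by the polar decomposition $S_{ba}=-U_e|S_{ba}|$. For any unitary $W$, conjugation by $1\oplus W$ preserves $h$ and the law of $(Q,Q')$, and sends $U_e$ to $WU_e$. So $U_e$ is Haar distributed and independent of $h$. Let $X$ consist of $U_e$ and of the other variables of the original network. Let $\Phi$ be obtained from $\Phi_0$ by replacing $Q_e$ with $Q$. Then $\Phi+\beta h$ is an action of a network with one edge less, and it remains to check the assumptions of Lemma \ref{constraint}.

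We have
\[2\diag(S_{aa},-S_{bb})=S_0S+SS_0=(S_0+S)^2-2S'^2,\]
so $\|S_{aa}\|_2+\|S_{bb}\|_2\le C\sqrt h$. Since $|S_{ba}|^2=1-S_{aa}^2$, this gives $\|Q-Q_e\|_2\le C\sqrt h$, and (a) follows. Note that $h=0$ when $Q=Q_e$ and $S'=-(S_0+S)/\sqrt2$.

The eigenvalues of $S_0+S$ are the $\pm2\sqrt{x_i}$, where the eigenvalues $x_i$ of $Q_{aa}$ have density proportional to $\prod_{i<j}(x_i-x_j)^2$ on $[0,1]^n$. We integrate $S'$ with (K2), then $S$ with (K1) and Varadhan's lemma. This proves (b).

\emph{Other edges.} We now use induction on the number of edges which are not free. Let $e$ be the first of them, so that it is built from free edges. We declare $e$ free and keep the definitions of the later edges. Then $\Phi_0$ becomes an action $\Phi$ which is Lipschitz in $U_e$ for $\|\cdot\|_2$. Let $X$ consist of the variables of the original network. We need an action $h$ to which Lemma \ref{constraint} applies.

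If $e$ was the opposite of $f$, we take $h=\tr Q_eQ_f=\frac14\|U_e+U_f\|_2^2$. Condition (a) is clear. Condition (b) follows from (K1), since $U_f^*U_e$ is Haar distributed and independent of $X$.

If $e$ was the product of $f:a\to c$ and $g:c\to b$, we add a uniform projection $Q$ in $\CC^{3n}$ and take $h=\tr Q(Q_e+Q_f+Q_g)$. Write $Q=YY^*$, where $Y$ is an isometry with blocks $Y_1,Y_2,Y_3$. Then
\[2h=\|Y_b-U_eY_a\|_2^2+\|Y_c-U_fY_a\|_2^2+\|Y_b-U_gY_c\|_2^2,\]
which vanishes for a suitable $Y$ when $U_e=U_gU_f$. This formula gives $\|(U_e-U_gU_f)Y_a\|_2\le C\sqrt h$. It also shows that the three matrices $Y_i^*Y_i$, whose sum is $1$, are within $C\sqrt h$ of each other. Hence
\[\|Y_aY_a^*-\tfrac13\|_2=\|Y_a^*Y_a-\tfrac13\|_2\le C\sqrt h.\]
Therefore $\|U_e-U_gU_f\|_2\le C\sqrt h$, which gives (a).

Given $X$, a block diagonal unitary conjugation reduces to the case $U_f=U_g=1$ and preserves the law of $(U_e,Q)$. So the conditional expectation in (b) is deterministic. After this reduction, $Q_e+Q_f+Q_g$ is unitarily equivalent to a direct sum of $3\times3$ matrices depending continuously on the eigenvalues of $U_e$. We integrate $Q$ with (K2), then $U_e$ with (K1) and Varadhan's lemma.
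\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take free edges $f,e_1,\dots,e_d$ from $1$ to $2$, and a free edge $g$ from $2$ to $3$. The matrices $U_j=U_f^*U_{e_j}$ are independent and Haar distributed.

For every word $w$, we can build an edge $[w]$ from $1$ to $3$ which carries $U_gU_f\,w(U)$. For the empty word, take the product of $f$ and $g$. If $[w]$ is built and $e,e'\in\{f,e_1,\dots,e_d\}$, two successive products give an edge from $2$ to $3$ carrying $U_{[w]}U_e^*$, and then an edge from $1$ to $3$ carrying $U_{[w]}U_e^*U_{e'}$. This multiplies $w$ on the right by any letter or its inverse.

Let $[w]^-$ be the opposite of $[w]$. Then
\[\tr Q_{[1]}Q_{[w]}=\frac{1+\re\tr w(U)}2,\qquad\tr Q_{[1]}Q_{[w]^-}=\frac{1-\re\tr w(U)}2.\]
Hence $\re\tr P(U)$ is an action of a network, whatever the signs of the coefficients of $P$. Proposition \ref{network} gives $(G_n(P))\in\cS$, and Lemma \ref{flat} concludes the proof.
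\end{proof}

\section{Proof of Corollary \ref{equiv}.}

Clearly (ii) implies (i). Theorem \ref{main}, applied with arbitrarily small errors, and \eqref{varadhan} show that (i) implies (iii).

For the two other implications we use Bryc's theorem \cite[Theorems 4.4.2 and 4.4.10]{DZ}. It states that an exponentially tight sequence satisfies a large deviations principle with a good rate function as soon as $\Lambda_n(\Phi)$ converges for all $\Phi$ in a class of continuous functions which contains the constants, is stable under finite maxima, and takes arbitrary values at any two distinct points.

\subsection*{(iii) implies (iv).}

Consider the functions $\Phi(\tau)=\re\sum_kp_k\prod_j\tau(w_{kj})$, with finite sums and products and real $p_k$. They form an algebra, because $\overline{\tau(w)}=\tau(w^{-1})$. This algebra contains $\re\tau(w)$ and $\im\tau(w)\im\tau(w')$, which determine $\tau$ up to complex conjugation. By the Stone--Weierstrass theorem, it is dense among continuous functions invariant under $\tau\mapsto\bar\tau$.

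Fix $\Phi$ in this algebra. We add independent Haar unitary matrices $W_1,\dots,W_K$ and set
\[Z_w=\frac1K\sum_{i=1}^KW_i\,w(U)\,W_i^*,\qquad P_K=\sum_kp_k\prod_jZ_{w_{kj}}.\]
Then $P_K$ is a real combination of words in $d+K$ letters. Both $\re\tr P_K$ and $\Phi(\tau_n)$ are bounded by $\sum|p_k|$, and they differ by at most $C\xi$, where $\xi=\sum_{k,j}\|Z_{w_{kj}}-\tau_n(w_{kj})\|_2$.

Given $U$, the variable $\xi$ has mean at most $C/\sqrt K$. It is $C/\sqrt{Kn}$-Lipschitz for the unnormalized Hilbert--Schmidt metric on $U(n)^K$. On this space, an $L$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-cnt^2/L^2}$, with $c$ universal \cite{MM}. Hence $\PP(\xi>C/\sqrt K+t)\le e^{-cKt^2n^2}$, and
\[\lim_{K\to\infty}\limsup_{n\to\infty}\big|G_n(P_K)-\Lambda_n(\Phi(\tau_n))\big|=0.\]
By (iii) and density, $\Lambda_n(\Phi(\tau_n))$ converges for every invariant continuous $\Phi$. Finally, $\bar\tau_n$ has the same law as $\tau_n$. So replacing an arbitrary continuous $\Phi$ with the invariant function $\min(\Phi(\tau),\Phi(\bar\tau))$ changes $\EE e^{-n^2\Phi(\tau_n)}$ by a factor at most $2$. Bryc's theorem gives (iv).

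\subsection*{(iv) implies (ii).}

The sequence $(\mu_n)$ is exponentially tight, since $q\int x\,d\mu_n=\|T_n\|_2^2$ is a sum of $O(n^2)$ squares of Gaussian variables with variances $O(n^{-2})$. So it suffices to prove that $\Lambda_n(\Phi(T_n))$ converges when $\Phi(X)=\max_j\tr V_j(X^*X)$, for finitely many potentials $V_j$.

We first treat a block model $M$. We view $\Phi(M)$ as a function of the $k$ components $H_j$ of $M$, and it satisfies \eqref{regular}. Let $R\ge\max(1,4C_0)$, and let $g$ be a continuous compactly supported function equal to $x$ on $[-3R,3R]$. We set
\[J_n(\Phi)=\int\exp\Big(-n^2\Phi(g(H_1),\dots,g(H_k))-n^2\sum_j\tr u_R(H_j)\Big)dH.\]
If $W$ is Haar unitary, then $H=i(1+W)(1-W)^{-1}$ has density proportional to $\det(1+H^2)^{-n}$. Both $g(H)$ and $u_R(H)-\log(1+H^2)$ are obtained by applying to $W$ a continuous function on the whole circle. By polynomial approximation, $J_n(\Phi)$ is therefore proportional to $\EE e^{-n^2\Xi(\tau_n)}$ for a continuous function $\Xi$, with a factor independent of $\Phi$. By (iv), $n^{-2}\log(J_n(\Phi)/J_n(0))$ converges.

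Let $I_n(\Phi)$ be the integral of $\exp(-n^2\Phi-n^2\sum_j\tr H_j^2/2)$ over $\{\max_j\|H_j\|\le2R\}$. We have $\rho(g(H)-f_R(H))\le\rho(H-f_R(H))$. Lemma \ref{trunc} thus shows that $J_n(\Phi)$ lies between $I_n(\Phi)$ and $e^{4kn^2/R^2}I_n(\Phi)$. By \eqref{cutoff}, so does the unrestricted Gaussian integral. The same holds for $\Phi=0$. Letting $R\to\infty$, we see that $\Lambda_n(\Phi(M))$ converges.

We now return to $T_n$. Fix an integer $l$, and assume first that $l$ divides $n$. We cut $T_n$ into blocks of size $n/l$, and we fill the upper part of each diagonal block with independent Gaussians of the same variance as its lower part. The resulting matrix $\tilde T_n$ is a block model, so $\Lambda_n(\Phi(\tilde T_n))$ converges along the multiples of $l$.

Let $\gamma_j$ denote a gamma variable with parameter $j$. Without changing the law of the singular values, we may replace the diagonal entries of $T_n$ with their moduli $\sqrt{s_{aa}\gamma_1/n}$. We apply the Bartlett decomposition \cite{Bar} to each diagonal block of $\tilde T_n$, and we absorb the unitary factor into its block row. This gives a triangular matrix with independent entries, distributed as $T_n$ except that its diagonal entries are $\sqrt{s_{aa}\gamma_j/n}$, with $1\le j\le n/l$. By Gaussian concentration,
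\[\PP(\sqrt{\gamma_j}>\sqrt j+t)\le e^{-t^2}=\PP(\sqrt{\gamma_1}>t)\qquad(t\ge0).\]
So the monotone coupling satisfies $0\le\sqrt{\gamma_j}-\sqrt{\gamma_1}\le\sqrt j$. The two triangular matrices are then within $C/\sqrt l$ in operator norm, and
\[|\Lambda_n(\Phi(T_n))-\Lambda_n(\Phi(\tilde T_n))|\le C/\sqrt l.\]
For general $n$, we delete fewer than $l$ indices in each block and rescale by $1+O(l/n)$. As the $V_j$ are constant near infinity, this changes $n^2\Phi$ by $O(ln)$. Hence the upper and lower limits of $\Lambda_n(\Phi(T_n))$ differ by at most $C/\sqrt l$, for every $l$. \qed

\begin{remark}[Hermitian matrices]
Theorem \ref{main}, Corollary \ref{equiv} and Theorem \ref{undec} also hold for complex Hermitian Gaussian matrices $H$ with a symmetric block profile, with $\Tr V(H^2)$ in the free energy and with $\mu_n$ the spectral measure of $H$. In Lemma \ref{flat}, take $\left(\begin{smallmatrix}0&M^*\\M&0\end{smallmatrix}\right)+\sqrt\eta Z$ with $Z$ a GUE matrix, and $V_1=V/2$. For (iv)$\Rightarrow$(ii), use Lipschitz test functions on $\RR$ which are constant near $\pm\infty$. The matrix $H$ is linear in GUE blocks, so the Bartlett decomposition is not needed.
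\end{remark}

\section{Proof of Theorem \ref{undec} and Theorem \ref{shift}.}\label{secundec}

A \emph{game} consists of a finite set of questions, the set of answers $\ZZ/k\ZZ$, a probability measure $\pi$ on pairs of questions, and a set of rejected quadruples $(x,y,a,b)$. Giving each player a separate copy of the questions, we assume $\pi(x,x)=0$. A \emph{strategy} in a tracial von Neumann algebra is a family of elements $E_{xa}\ge0$ with $\sum_aE_{xa}=1$ for every $x$. Its loss is
\[\sum_{(x,y,a,b)\text{ rejected}}\pi(x,y)\,\tau(E_{xa}E_{yb}).\]
A strategy is \emph{perfect} if it consists of projections and has zero loss. We use the following result.

\begin{theorem}[Ji, Natarajan, Vidick, Wright and Yuen \cite{MIP}]\label{mip}
There is an algorithm which associates a game with each Turing machine, in such a way that:
\begin{enumerate}
\item[(1)] if the machine halts, there is a perfect strategy in a matrix algebra;
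\item[(2)] otherwise, every strategy in a matrix algebra has loss at least $1/2$.
\end{enumerate}
\end{theorem}

In \cite{MIP}, case (1) provides a finite-dimensional synchronous strategy of value $1$, and such strategies are tracial by \cite{PSSTW}. In case (2) the entangled value is at most $1/2$. This applies in particular to the measurements $E_{xa}$ and their transposes on a maximally entangled state.

\subsection*{First step: the Gram model of a game.}

We call the pair $\{(x,a),(y,b)\}$ forbidden if $\pi(x,y)>0$ and $(x,y,a,b)$ is rejected. The $m$ block columns of $B$ are indexed by the pairs $(x,a)$. There is one common block row $0$, and there are block rows $(x,j)$ for $1\le j<k$. The column $(x,a)$ is supported on the row $0$ and the rows $(x,j)$. The matrix $D$ is supported on the pairs $\{(x,a),(y,b)\}$ with $x\ne y$ which are not forbidden. We set
\[t=\frac1{40k^2},\qquad\gamma=t^2,\qquad\varphi(u)=\min(|u|,1),\]
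and we give all these blocks the variance $8(m+m^2)/\gamma$. Proposition \ref{key}, with $\varepsilon=\gamma/8$ and $\kappa=K$, provides a block model \eqref{model} with variances $\sigma$ and a potential $V$.

\begin{lemma}\label{gap}
If the game has a perfect strategy in a tracial von Neumann algebra $\fM$, then some matrix $\mathbf x$ of the form \eqref{model} with blocks in $\fM$ satisfies $\cA(\mathbf x)\le3\gamma/8$. In case (2) of Theorem \ref{mip}, $\cA(M)\ge7\gamma/8$ for every $n$ and every complex matrix $M$ of the form \eqref{model}.
\end{lemma}

\begin{proof}
Let $(E_{xa})$ be perfect. In the column $(x,a)$ of $B$, we put $E_{xa}$ in the row $0$ and $E_{x,a+j}$ in the row $(x,j)$. The columns of one question are then orthonormal. For $x\ne y$, the corresponding block of $B^*B$ is $E_{xa}E_{yb}$. It vanishes on forbidden pairs, and we cancel it with $D$ on the other pairs. Thus $\Gamma=0$ and $\cR\le\gamma/8$.

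We take all the $A_a$ equal to $1$. The upper bound of Proposition \ref{key} gives $\cA\le3\gamma/8$. This bound is valid over $\fM$, with $\tr=\Tr\otimes\tau$. Indeed, its proof uses only the Lipschitz bound in \eqref{lip} and the identity \eqref{detid}. The latter holds because the Fuglede--Kadison determinant is multiplicative and equals $1$ on unipotent elements \cite{FK}.

For the second claim, by the lower bound of Proposition \ref{key}, it suffices to show that $\tr\varphi(\Gamma(D,B))\ge\gamma$ for all $D$ and $B$ with the prescribed supports. Suppose the contrary. Let us call a matrix $u$-small if it is the sum of a matrix of norm at most $u$ and of a matrix of rank at most $un$. At most $tn$ eigenvalues of $\Gamma$ exceed $t$ in modulus, so $\Gamma$ and all its submatrices are $t$-small.

Let $B_x$ be the square matrix of size $kn$ formed by the columns of the question $x$ and the rows supporting them. Since $B_x^*B_x-1$ is a submatrix of $\Gamma$, the unitary polar factor $O_x$ of $B_x$ is such that $B_x-O_x$ is $t$-small. Let $O_{xa}$ be the block of $O_x$ in the row $0$ and the column $(x,a)$. Then $E_{xa}=O_{xa}O_{xa}^*$ is a strategy.

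For a forbidden pair, $B_{0,(x,a)}^*B_{0,(y,b)}$ is a block of $\Gamma$. So the contraction $O_{xa}^*O_{yb}$ is the sum of a matrix of norm at most $4t$ and of a matrix of rank at most $3tn$. Hence
\[\tr E_{xa}E_{yb}=\|O_{xa}^*O_{yb}\|_2^2\le16t^2+3t\le19t.\]
The loss is at most $19k^2t<1/2$, a contradiction.
\end{proof}

\subsection*{Second step: low temperature.}

For $\lambda\ge1$, we consider the variances $\sigma/\lambda$ and the potential $\lambda V$. Let $b$ be the number of blocks with positive variance. Taking expectations for the variances $\sigma$, we have
\[e^{n^2F_n^\square(\sigma/\lambda,\lambda V)}=\lambda^{bn^2}\,\EE\exp\Big(-n^2(\lambda-1)\cA(M)-n^2\tr V(M^*M)\Big).\]
In case (2), Lemma \ref{gap} gives for every $n$
\begin{equation}\label{upper}
F_n^\square(\sigma/\lambda,\lambda V)\le-\frac{7\gamma}8(\lambda-1)+b\log\lambda+p\sup|V|.
\end{equation}

In case (1), the matrix $\mathbf x$ has blocks of some size $n_0$. Taking $\lfloor n/n_0\rfloor$ copies of each block and padding with zeros, we get matrices $X_n$ with $\cA(X_n)\to\cA(\mathbf x)$. We translate the Gaussian measure by $X_n$, and use Jensen's inequality and \eqref{reg}:
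\begin{equation}\label{lower}
F_n^\square(\sigma/\lambda,\lambda V)\ge-\lambda\cN(X_n)-\lambda\,\EE\tr V\big(|X_n+\lambda^{-1/2}M|^2\big)\ge-\frac{3\gamma}8\lambda-C\sqrt\lambda-o(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{undec}]
All the parameters in Lemmas \ref{trunc}, \ref{flat} and \ref{det}, in Proposition \ref{key} and in \eqref{lower} are given by explicit inequalities. They can therefore be computed from the game and chosen rational. The non-quantitative results (K1) and (K2) play no role here.

We compute an integer $\lambda$ for which the bound \eqref{lower}, without its $o(1)$ term, exceeds the bound \eqref{upper} by at least $6$. After adding a constant to $\lambda V$, these bounds are at least $3$ and at most $-3$ respectively. Lemma \ref{flat} gives a rational $\varepsilon$-flat profile at the price of an error smaller than $1$. Finally, we approximate the potential uniformly within $1/q$ by a piecewise affine potential with rational vertices. This changes $F_n$ by at most $1$.
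\end{proof}

\begin{proof}[Proof of Theorem \ref{shift}]
Some game in case (2) has a perfect strategy in a tracial von Neumann algebra. We recall the standard argument. The moments of a perfect strategy are bounded by $1$, and they are characterized by a recursive list of linear and positivity conditions. By compactness and the GNS construction, there is no perfect strategy exactly when a finite part of this list is infeasible. Feasibility of each finite part is decidable. If no game in case (2) had a perfect strategy, we could thus enumerate the machines which do not halt, which is impossible.

We take such a game, the matrix $\mathbf x$ of Lemma \ref{gap}, and the block model with variances $\sigma/\lambda$. The sum appearing in Theorem \ref{shift} is then $\lambda\cN(\mathbf x)$. Since $\|\mathbf c\|_1\le C/\sqrt\lambda$, the Lipschitz bound in \eqref{lip} gives
\[\lambda p\int V\,d\nu\le\frac{3\gamma}8\lambda-\lambda\cN(\mathbf x)+C\sqrt\lambda.\]
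Let $O=\{\mu:\lambda p\int Vd\mu<\lambda p\int Vd\nu+1\}$. By Markov's inequality and \eqref{upper},
\[\frac1{n^2}\log\PP(\mu_n\in O)\le F_n^\square(\sigma/\lambda,\lambda V)+\lambda p\int Vd\nu+1\le-\lambda\cN(\mathbf x)-\frac\gamma2\lambda+C\sqrt\lambda.\]
It remains to choose $\lambda$ large.
\end{proof}

\section{Perspectives.}

Our profiles have many blocks, while the profile with one block is exactly solvable. It would be interesting to locate the boundary between these two behaviors. One may also ask whether the variances $0$ and $1$ suffice, that is, whether the same results hold for i.i.d.\ entries on a finite union of squares.

The potential produced by Lemma \ref{flat} grows as $\varepsilon$ goes to $0$. Our results are therefore compatible with a perturbative form of \eqref{butez}, valid for a fixed potential and a sufficiently flat profile. Such a statement would describe how the variational problem for the Dykema--Haagerup distribution is deformed near its minimizer.

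\end{document}
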